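\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbf{E}\,}

\begin{document}

\title{The Volume of Gambles at Fixed Odds,\\ Within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler arrives at a fair casino with one distribution of wealth and wishes to leave with another. How much must he expect to stake along the way? Cuff, Cover, Kumar, and Zhao raised this question and answered it for a sure start, a two-point target, and a casino offering all odds. We determine the least expected total stake, within a universal constant factor, for every feasible pair of distributions with finite mean and every casino of two-outcome fair games that accepts all stakes and has a game of longest odds. The answer is read from one curve, the gap between the two integrated distribution functions. At even money it is the total distance for which the tangents of this curve stay beneath it.

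Two further results follow. In these casinos private randomness does not lower the infimum of the expected total stake, provided that infinitely many bets are allowed. And if an even-money bet of size $s$ is charged a fee $s^\alpha$ with $0<\alpha<1$, then the least expected fee is comparable, with constants depending only on $\alpha$, to the cost of moving the money with no requirement of fairness. This comparison fails by a logarithm at $\alpha=1$.
\end{abstract}

\section{Introduction}

How much money must cross the table to turn one distribution of wealth into another? Call $\mu$ \emph{upstream} from $\nu$ if fair gambles can lead from $\mu$ to $\nu$. Cuff, Cover, Kumar, and Zhao \cite{cckz} describe this order through the Lorenz curve. They propose to rank the ways of making the trip by their \emph{volume}, the expected sum of all stakes. When all odds are available, they find that the least volume needed to go from a sure amount $x$ to $0$ or $1$ is $-(1-x)\ln(1-x)$.

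Limiting the odds makes the problem much less regular. At even money, the least volume from $x$ to $0$ or $1$ is Takagi's nowhere differentiable function. (That function is the volume of bold play \cite{ds}, and its Bellman inequality is a theorem of Boros \cite{boros}; see also \cite{ak}.) A random start adds a second difficulty, because the gambler must decide which initial fortunes to send to which final ones.

Within a constant factor, there is nevertheless one formula for all pairs of distributions and all fixed odds. Draw the curve $u(z)=\int_{-\infty}^z(F_\nu-F_\mu)$. Whenever a line of slope $\xi$ touches the curve from below, record the distances $A$ and $B$ for which it stays below, to the left and to the right. Write $\langle\psi(A,B)\rangle$ for the sum of $\psi(A,B)$ over these tangents, integrated over $\xi$. If the longest shot in the casino wins with probability $p\le 1/2$, we show that the least volume lies between $\Phi_p/4$ and $14\,\Phi_p$, where
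\begin{equation}\label{eq:phi}
\Phi_p=\langle\psi_p\rangle,\qquad
\psi_p(A,B)=\min\left\{A,\ \frac{A\ln(1+B/A)}{\ln(1/p)}\right\}.
\end{equation}
At even money, $\psi_p$ is within a factor $1/\ln 2$ of $A\wedge B=\min\{A,B\}$.

\begin{example}\label{ex:uniform}
A gambler wishes to turn \$1 into an amount uniform on $(0,2)$. The curve is $z^2/4$ on $[0,1]$ and is symmetric about $1$, as in Fig.~\ref{fig}. The tangent at $y\in(0,1)$ has slope $\xi=y/2$, with $A=\infty$ and $B=2-2\sqrt y$. Thus $\int B\,d\xi=1/3$. The tangents on the right are the mirror images, and
\[
\Phi_p=\frac{1}{3\ln(1/p)}+\frac13 .
\]
\end{example}

\begin{figure}[h]
\centering
\begin{tikzpicture}[xscale=3.5,yscale=9]
\draw[->] (-.2,0)--(2.2,0);
\draw[thick,domain=0:1] plot (\x,{\x*\x/4});
\draw[thick,domain=1:2] plot (\x,{(2-\x)*(2-\x)/4});
\draw[dashed] (-.1,-.028)--(1.6,.184);
\draw[dotted] (.25,.0156)--(.25,-.04) (1.25,.1406)--(1.25,-.04);
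\draw[<->] (.25,-.04)--node[below]{$B$}(1.25,-.04);
\node[above] at (0,0) {$0$};
\node[above] at (2,0) {$2$};
\end{tikzpicture}
\caption{The curve of Example \ref{ex:uniform} and its tangent at $y=1/4$.}
\label{fig}
\end{figure}

Casinos with $p>1/2$ follow by reflection. We also treat other fees on even-money bets, and we show that private randomness, the ``air gambles'' of \cite{cckz}, does not lower the infimum of the volume. We do not determine the exact least volume, and we do not treat unbounded odds.

The nearest results outside \cite{cckz} concern the distance a martingale travels. Hobson and Klimmek \cite{hk} and Hobson \cite{hobson} minimize it under a dispersion assumption. Jourdain and Margheriti \cite{jm} show that it never needs to exceed twice the Wasserstein distance. Volume can be larger by an unbounded factor. Our method uses the potential picture of Chacon and Walsh \cite{cw}, in which tangent constructions are familiar, for instance from Hobson and Pedersen \cite{hp}. Taking the convex envelope of a difference of potentials is the idea behind the formula of Beiglb\"ock, Hobson, and Norgilas \cite{bhn} for the shadows of \cite{bj}. Averaging over shifted trees is a standard device in ordinary transport \cite{it}. Here we take envelopes at every node of a tree adapted to the odds, and we identify the total cost by counting tangents.

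\section{Gap Curve}

\subsection{Definition}

All distributions are on the real line and have finite mean. Let $C_\mu(z)=\int(y-z)_+\,\mu(dy)$. The \emph{gap curve} from $\mu$ to $\nu$ is
\[
u\triangleq C_\nu-C_\mu .
\]
We write $\mu\succeq\nu$ if the means agree and $u\ge0$. By Strassen's theorem \cite{strassen}, this holds if and only if there are $X\sim\mu$ and $Y\sim\nu$ with $\E(Y|X)=X$. In that case $u$ is the curve of the introduction. It is $1$-Lipschitz, it tends to $0$ at $\pm\infty$, and $u''=\nu-\mu$.

A \emph{valley} of slope $\xi$ is a strict local minimum $y$ of $u_\xi(z)\triangleq u(z)-\xi z$. Its \emph{reaches} are
\[
A\triangleq\sup\{s: u_\xi\ge u_\xi(y)\text{ on }[y-s,y]\},\qquad
B\triangleq\sup\{t: u_\xi\ge u_\xi(y)\text{ on }[y,y+t]\}.
\]
Each slope has at most countably many valleys. Since $u$ is bounded, $A\wedge B<\infty$ when $\xi\ne0$. For $\psi\ge0$ put
\[
\langle\psi\rangle_u\triangleq\int_{-\infty}^{\infty}\ \sum_{\text{valleys of slope }\xi}\psi(A,B)\;d\xi .
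\]
We drop the subscript when the curve is clear. The function $\psi_p$ in \eqref{eq:phi} is nondecreasing in both arguments, with $\psi_p(A,\infty)=A$ and $\psi_p(\infty,B)=B/\ln(1/p)$. For $p\le1/2$,
\begin{equation}\label{eq:compare}
\frac{\ln 2}{\ln(1/p)}\,(A\wedge B)\le\psi_p(A,B)\le\frac{A\wedge B}{\ln2}.
\end{equation}

The fair \emph{binary gamble with legs} $s,t>0$ takes $x$ to $x-s$ or $x+t$. Its gap curve is a \emph{tent} with feet $x-s$ and $x+t$ and with height $h=st/(s+t)$ at $x$. Every fair gamble is a mixture of binary gambles and staying put \cite[Lemma 14.4]{kall}, and its gap curve is the same mixture of tents.

The left foot of a tent is a valley for $0<\xi<t/(s+t)$, with $A=\infty$ and $B=s/(\xi+s/(s+t))$. The right foot is symmetric, and there are no other valleys. Integration gives
\begin{equation}\label{eq:tent}
\Phi_p(\text{tent})=\frac{s\ln(1+t/s)}{\ln(1/p)}+t\ln(1+s/t).
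\end{equation}
With $s=x$ and $t=1-x$, the limit as $p\to0$ is the formula of \cite{cckz}.

\subsection{Properties}

For an interval $I=[a,b]$, let $\check u_I$ be the greatest convex function below $u$ on $I$. It agrees with $u$ at $a$ and $b$, and it is locally affine wherever it differs from $u$. To \emph{flatten} $I$ is to replace $u$ by $\check u_I$ on $I$. Call the resulting curve $F_Iu$. The first part of the next lemma is a local form of an observation in \cite{bhn}.

\begin{lemma}\label{lem:flat}
Let $u$ be the gap curve of $\mu\succeq\nu$.
\begin{enumerate}
\item $F_Iu$ is the gap curve from some $\mu'$ to $\nu$, where $\mu\succeq\mu'\succeq\nu$.
\item If $\psi$ is nondecreasing in both arguments and $\langle\psi\rangle_u<\infty$, then $\sup_{I\supset[-M,M]}\langle\psi\rangle_{F_Iu}\to0$ as $M\to\infty$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The continuous function $f=C_\nu-F_Iu$ lies between $C_\mu$ and $C_\nu$. Where $F_Iu<u$, it is locally convex. At every other point it touches the convex function $C_\mu$ from above. So $f$ has a local supporting line everywhere, and is therefore convex. A convex function between $C_\mu$ and $C_\nu$ equals $C_{\mu'}$ for the distribution $\mu'=f''$, which has the same mean.

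Now let $y$ be a valley of $F_Iu$. The curve $F_Iu$ is not affine near $y$, so $F_Iu(y)=u(y)$. Since $F_Iu\le u$, the point $y$ is also a valley of $u$, with reaches $A,B$ at least as large. If $y$ is interior to $I$, convexity gives $I\subset[y-A,y+B]$. The supremum is therefore at most the contribution to $\langle\psi\rangle_u$ of the valleys with $|y|\ge M$ or $[-M,M]\subset[y-A,y+B]$. Each valley of nonzero slope eventually leaves this set, and dominated convergence applies.
\end{IEEEproof}

Let $\sigma_I$ be the measure $\check u_I''$ on the interior of $I$, and let $y_I(\xi)$ be the leftmost minimizer of $u_\xi$ on $I$. The map $y_I$ is the generalized inverse of $\check u_I'$. Hence $\sigma_I$ is the image of Lebesgue measure under $y_I$, restricted to the interior of $I$. If $J\subset I$ and $y_I(\xi)\in J$, then $y_J(\xi)=y_I(\xi)$. It follows that
\begin{equation}\label{eq:mono}
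\sigma_I\le\sigma_J\quad\text{on the interior of }J\subset I.
\end{equation}

Fix $p\in(0,1)$ and $q=1-p$. The \emph{split point} of $I$ is $m=qa+pb$, and the \emph{excess} of $u$ on $I$ is
\[
H_u(I)\triangleq u(m)-\check u_I(m).
\]
This is the largest amount by which $u(m)$ exceeds a chord of $u$ that spans $m$ within $I$. It is a supremum of linear functionals, defined for any continuous function. Consequently
\begin{equation}\label{eq:sub}
u=\E\sum_n f_n\quad\Longrightarrow\quad H_u(I)\le\E\sum_nH_{f_n}(I).
\end{equation}

We put on intervals the measure $d\lambda=da\,db/(b-a)^2$. For a Borel function $w\ge0$ on $(0,1)$, write
\[
\sigma_I[w]\triangleq\int w\Big(\frac{y-a}{b-a}\Big)\,\sigma_I(dy).
\]
The next lemma turns integrals over intervals into sums over valleys.

\begin{lemma}\label{lem:count}
Let $\Lambda(\theta)=\min\{A/\theta,\,B/(1-\theta)\}$ and $w_p(\theta)=\min\{q\theta,\,p(1-\theta)\}$. For $\alpha>0$,
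\begin{eqnarray}
\int|I|^\alpha\,\sigma_I[w]\,d\lambda&=&\frac1\alpha\Big\langle\int_0^1w(\theta)\Lambda(\theta)^\alpha\,d\theta\Big\rangle,\label{eq:count}\\
\int|I|^{\alpha-1}H_u(I)\,d\lambda&=&\int|I|^\alpha\,\sigma_I[w_p]\,d\lambda.\label{eq:excess}
\end{eqnarray}
\end{lemma}

\begin{IEEEproof}
Write $\sigma_I[w]$ as an integral over $\xi$ and exchange the order of integration. For all but countably many $\xi$, the function $u_\xi$ has a unique minimizer on every interval with rational endpoints. Fix such a slope. No interval then has two interior minimizers, and every interior minimizer is a valley.

Given a valley $y$, write the intervals around it as $I=[y-\theta L,\,y+(1-\theta)L]$, so that $d\lambda=d\theta\,dL/L$. If $L>\Lambda(\theta)$, then $y$ does not minimize $u_\xi$ on $I$. If $L<\Lambda(\theta)$, then $y$ minimizes $u_\xi$ on a slightly larger interval, so it is the only minimizer on $I$. The contribution of $y$ is thus $\int_0^1w(\theta)\int_0^{\Lambda(\theta)}L^{\alpha-1}\,dL\,d\theta$. This proves \eqref{eq:count}.

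Next, Green's formula on $I$ gives
\begin{eqnarray*}
qu(a)+pu(b)-\check u_I(m)&=&|I|\,\sigma_I[w_p],\\
qu(a)+pu(b)-u(m)&=&|I|\int_{(a,b)}w_p\Big(\frac{y-a}{b-a}\Big)\,(\nu-\mu)(dy).
\end{eqnarray*}
Integrate over all translates of $I$. The second line integrates to zero by Fubini's theorem, because $\mu$ and $\nu$ have equal finite mass. Subtracting, and then integrating over the length, gives \eqref{eq:excess}.
\end{IEEEproof}

\section{Least Volume}

\subsection{Casinos and Bold Play}

A bet of stake $s$ at \emph{table} $p$ wins $sq/p$ with probability $p$ and loses $s$ with probability $q$. A \emph{casino} is a set of tables in $(0,1)$ that has a smallest element, its \emph{longest table}.

A strategy starts with $X_0\sim\mu$. At each time $n$ it chooses a table and a stake $s_n\ge0$ as measurable functions of $X_0$, the past outcomes, and a private random variable. It \emph{takes $\mu$ to $\nu$} if the wealths $X_n$ are integrable and converge in $L^1$ to a limit with distribution $\nu$. This requirement keeps the wealth in the convex hull of the support of $\nu$, so a non-negative target calls for no credit. Let
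\[
V(\mu,\nu)\triangleq\inf\ \E\sum_ns_n
\]
over such strategies. Since the $n$th bet moves the wealth by at most $2\E s_n$ on average, any strategy of finite volume converges almost surely and in $L^1$.

\begin{lemma}\label{lem:bold}
Bold play at table $p$ carries out the binary gamble with legs $s,t$ in almost surely finitely many bets, with volume at most
\[
\frac{s\ln(1+t/s)}{\ln(1/p)}+\frac pq\cdot\frac{t\ln(1+s/t)}{\ln(1/q)} .
\]
\end{lemma}

\begin{IEEEproof}
Scale the two targets to $0$ and $1$. At $x\le p$, bold play stakes $x$ and moves to $0$ or $x/p$. At $x>p$, it stakes $(1-x)p/q$ and moves to $1$ or $1-(1-x)/q$. Each bet ends the game with probability at least $p\wedge q$. Consider
\[
f(x)=\frac{x\ln(1/x)}{\ln(1/p)}+\frac pq\cdot\frac{(1-x)\ln(1/(1-x))}{\ln(1/q)}.
\]
Both terms are concave and non-negative. The first falls in expectation by exactly the stake when $x\le p$, and the second does so when $x>p$. So the volume is at most $f(x)$.
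\end{IEEEproof}

\subsection{Efficiency Within a Constant Factor}

\begin{theorem}\label{thm:main}
In any casino whose longest table is $p\le1/2$, and for any $\mu\succeq\nu$,
\[
\tfrac14\,\Phi_p\ \le\ V(\mu,\nu)\ \le\ 14\,\Phi_p .
\]
In particular, $V$ is finite if and only if $\Phi_p$ is. The upper bound uses only table $p$.
\end{theorem}

\begin{IEEEproof}
Both halves rest on the inequalities
\begin{equation}\label{eq:key}
\tfrac12\,p\ln(1/p)\,\Phi_p\le\int H_u\,d\lambda\le p\ln(1/p)\,\Phi_p .
\end{equation}
By Lemma \ref{lem:count}, the middle term is $\langle g\rangle$, where $g(A,B)=\int_0^1w_p\Lambda\,d\theta$. We compare $g$ with $p\ln(1/p)\psi_p$ for finite $A$ and $B$. Infinite reaches follow by monotone convergence.

Replacing $\Lambda$ by $A/\theta$ gives $g\le pA\ln(1/p)$. Replacing $w_p$ by $p(1-\theta)$ gives $g\le pA\ln(1+B/A)$. These prove the upper bound.

For the lower bound, first suppose $B/A\le q/p$. The error made by the second replacement is then
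\[
B\int_0^p\frac{p-\theta}{1-\theta}\,d\theta\le B\int_0^p(p-\theta)(1+2\theta)\,d\theta\le\tfrac23p^2B .
\]
Concavity of the logarithm gives $A\ln(1+B/A)\ge(p/q)\ln(1/p)\,B\ge\frac43pB$. Hence $g\ge\frac12pA\ln(1+B/A)$. As $B$ grows beyond $Aq/p$, the function $\psi_p$ stays constant while $g$ does not decrease. This proves \eqref{eq:key}.

\medskip\noindent{\bf Converse:}\\
Take any strategy from $\mu$ to $\nu$, and let $T_n$ be the tent of its $n$th bet. That bet increases $\E(X-z)_+$ by $\E T_n(z)$. Convergence in $L^1$ therefore gives $u=\E\sum_nT_n$.

The legs of every available bet satisfy $1+t/s\le1/p$, so \eqref{eq:tent} gives $\Phi_p(T_n)\le2s_n$. By \eqref{eq:sub} and \eqref{eq:key},
\[
\tfrac12\,p\ln(1/p)\,\Phi_p(u)\le\E\sum_n\int H_{T_n}\,d\lambda\le2p\ln(1/p)\;\E\sum_ns_n .
\]

\noindent{\bf Achievability:}\\
Assume $\Phi_p(u)<\infty$. The gambler will flatten the gap curve on larger and larger intervals.

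\emph{Step 1: One round.}
The \emph{children} of $I=[a,b]$ are $I_-=[a,m]$ and $I_+=[m,b]$. Choose a root interval $R$ and split it repeatedly until all pieces have length at most $\delta$. This gives a finite tree. Flatten all the leaves, and then flatten each remaining node after its children. By Lemma \ref{lem:flat}, each operation moves the current distribution downstream while keeping it upstream from $\nu$. Just after $I$ is flattened, the curve equals $\check u_I$ on $I$. The round thus ends with gap curve $F_Ru$.

The change made at the leaves can be carried out by a mixture of binary gambles, by Strassen's theorem. The average of their tents vanishes outside $R$ and at the endpoints of all leaves. So almost every one of these gambles lies within a leaf. By Lemma \ref{lem:bold}, their volume tends to $0$ with $\delta$.

Flattening any other node $I$ subtracts from the curve a function $D\ge0$. It vanishes outside $I$, equals $\check u_{I_\pm}-\check u_I$ on $I_\pm$, and has $D(m)=H_u(I)$. By \eqref{eq:mono}, $D$ is convex on each child. Since it is non-negative and vanishes at $a$ and $b$, it is convex on $(-\infty,m]$ and on $[m,\infty)$. The change in distribution is therefore
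\begin{equation}\label{eq:rho}
D''=\rho-c\,\delta_m,\qquad \rho\le\sigma_{I_\pm}\ \text{on the interior of }I_\pm,
\end{equation}
where $\rho$ is a non-negative measure on $I\setminus\{m\}$ of mass $c$ and barycenter $m$.

The new distribution is non-negative, so the current one has an atom of mass at least $c$ at $m$. The gambler privately selects mass $c$ from this atom and gambles it to $\rho$. He writes this gamble as a mixture of binary gambles, described by a measure $\pi$ of mass $c$ on the legs $(s,t)$, and plays each one boldly. Their heights satisfy $\int h\,d\pi=H_u(I)$.

\emph{Step 2: The volume at a node.}
Put $r=p|I|$, so that $s\le r$ and $s+t\le r/p$. We have
\begin{eqnarray*}
s\ln(1+t/s)&\le&h\,[1+\ln(1+t/s)]\ \le\ h\,[1+\ln(1/p)+\ln_+(r/s)],\\
t\ln(1+s/t)&\le&h\,[1+\ln(1+s/t)]\ \le\ h\,[1+\ln2+\ln_+(r/t)].
\end{eqnarray*}
Since $q\le\ln(1/p)$ and $p\le\ln(1/q)$, Lemma \ref{lem:bold} bounds the volume of this gamble by
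\[
\frac hq\,\big[4+\ln_+(r/s)+\ln_+(r/t)\big].
\]
Let $v_+(\theta)=\theta\ln(1/\theta)$ and $v_-(\theta)=v_+(1-\theta)$. The gamble ends at $m+t$ with probability $h/t$. Also $[m,m+r]\subset I_+$, because $p\le q$. So \eqref{eq:rho} and \eqref{eq:mono} give
\[
\int h\ln_+(r/t)\,d\pi=\int_{(m,m+r)}(y-m)\ln\frac r{y-m}\,\rho(dy)\le r\,\sigma_{[m,m+r]}[v_+].
\]
The left leg is handled in the same way. The volume at the node is thus at most
\[
N(I)\triangleq\frac1q\Big(4H_u(I)+r\,\sigma_{[m-r,m]}[v_-]+r\,\sigma_{[m,m+r]}[v_+]\Big).
\]

Each of the maps $I\mapsto[m-r,m]$ and $I\mapsto[m,m+r]$ carries $\lambda$ to $p\lambda$. Furthermore $\int_0^1v_\pm\Lambda\,d\theta\le A\wedge B$, because $\int_0^1\ln(1/\theta)\,d\theta=1$ and $v_+(\theta)\le1-\theta$. By \eqref{eq:count}, \eqref{eq:key}, and \eqref{eq:compare},
\begin{equation}\label{eq:total}
\int N\,d\lambda\le\frac1q\Big(4p\ln(1/p)\,\Phi_p+2p\,\langle A\wedge B\rangle\Big)\le14\,p\ln(1/p)\,\Phi_p .
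\end{equation}

\emph{Step 3: The choice of root.}
Let $S(R)$ be the sum of $N$ over $R$ and all its descendants. Let $\mathcal H=p\ln(1/p)+q\ln(1/q)$ be the entropy of one bet. We claim that for every $M$,
\begin{equation}\label{eq:root}
\inf_{R\supset[-M,M]}S(R)\le\frac1{\mathcal H}\int N\,d\lambda .
\end{equation}
Let $\lambda_\ell$ be the restriction of $\lambda$ to lengths at most $\ell$. Let $Q$ send a measure on intervals to the sum of its images under the two child maps. Then $Q\lambda_\ell=p\lambda_{p\ell}+q\lambda_{q\ell}$, so $\lambda_\ell=\beta+Q\lambda_\ell$, where
\[
d\beta=\big(p\,\mathbf 1_{p\ell<|I|\le\ell}+q\,\mathbf 1_{q\ell<|I|\le\ell}\big)\,d\lambda .
\]
Iteration gives $\sum_{n\ge0}Q^n\beta\le\lambda$, and hence $\int S\,d\beta\le\int N\,d\lambda$. For large $\ell$, the intervals containing $[-M,M]$ have $\beta$-measure
\[
p\int_{p\ell}^\ell\frac{L-2M}{L^2}\,dL+q\int_{q\ell}^\ell\frac{L-2M}{L^2}\,dL,
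\]
which tends to $\mathcal H$. This proves \eqref{eq:root}. By \eqref{eq:total}, for any $M$ and $\epsilon>0$, some round with root containing $[-M,M]$ has volume at most $14\,\Phi_p(u)+\epsilon$.

\emph{Step 4: Repetition.}
Let $u_0=u$, and let $u_j$ be the gap curve after round $j$. By Step 3 and Lemma \ref{lem:flat}, we can choose round $j$ with root containing $[-j,j]$, with volume at most $14\,\Phi_p(u_{j-1})+\epsilon2^{-j}$, and with $\Phi_p(u_j)\le\epsilon2^{-j}$. The total volume is at most $14\,\Phi_p(u)+15\epsilon$.

Within a round the wealth moves a bounded distance, and each round ends upstream from $\nu$. By optional stopping, the wealth after every bet is upstream from $\nu$. The martingale is therefore uniformly integrable and converges in $L^1$. Since $u_j\le\sup_{|z|\ge j}u(z)\to0$, its limit has distribution $\nu$.
\end{IEEEproof}

\subsection{Short Odds}

\begin{corollary}\label{cor:short}
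Suppose the longest table is $p>1/2$. Let $\bar\Phi_q$ be $\Phi_q$ evaluated on the reflected curve $u(-z)$. Then
\[
\frac{p}{8q}\,\bar\Phi_q\le V(\mu,\nu)\le\frac{14p}{q}\,\bar\Phi_q .
\]
\end{corollary}

\begin{IEEEproof}
Every available bet has legs $t\le sq/p$. The bound in Lemma \ref{lem:bold} increases with $t$ and equals $2s$ at $t=sq/p$. So using only table $p$ at most doubles the least volume. Reflection turns a bet of stake $s$ at table $p$ into a bet of stake $sq/p$ at table $q$, and Theorem \ref{thm:main} applies.
\end{IEEEproof}

Write $\asymp$ for equality within constant factors. Together with \eqref{eq:compare}, these results show that
\begin{equation}\label{eq:any}
V(\mu,\nu)\asymp\langle A\wedge B\rangle
\end{equation}
in every casino, with constants depending only on the longest table. Whether a trip can be made with finite volume does not depend on the casino.

\section{Fees and Private Randomness}

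\subsection{Other Fees}

In this subsection and the next, the only table is $p=1/2$. Suppose that a bet of stake $s$ is charged a fee $s^\alpha$, paid from a separate account. Let $V^{(\alpha)}(\mu,\nu)=\inf\E\sum_ns_n^\alpha$, and put
\[
K_\alpha(\mu,\nu)\triangleq\int|I|^{\alpha-1}H_u(I)\,d\lambda .
\]

\begin{theorem}\label{thm:fee}
For $0<\alpha<2$ and $\mu\succeq\nu$,
\[
V^{(\alpha)}(\mu,\nu)\asymp K_\alpha(\mu,\nu)\asymp\big\langle(A\wedge B)^\alpha\big\rangle,
\]
with constants depending only on $\alpha$.
\end{theorem}

\begin{IEEEproof}
Let $d(\theta)=\theta\wedge(1-\theta)$, so that $A\wedge B\le\Lambda\le(A\wedge B)/d$. Both $d^{1-\alpha}$ and $d^{-\alpha/2}$ are integrable. Lemma \ref{lem:count} therefore gives
\begin{equation}\label{eq:feecount}
K_\alpha\asymp\big\langle(A\wedge B)^\alpha\big\rangle\asymp\int|I|^\alpha\,\sigma_I[d^{\alpha/2}]\,d\lambda .
\end{equation}

\noindent{\bf Converse:}\\
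The tent of a bet of stake $s$ has $\langle(A\wedge B)^\alpha\rangle\le(2s)^\alpha$. Apply \eqref{eq:sub} to $u=\E\sum_nT_n$ and use \eqref{eq:feecount}.

\medskip\noindent{\bf Achievability:}\\
Use the strategy of Theorem \ref{thm:main}, with a new estimate in Step 2. Consider a binary gamble at a node of length $L$. For $j\ge0$, bold play places bet number $j+1$ with probability at most $2^{-j}$, and its stake is at most $\min\{2^j(s\wedge t),L\}$. The expected fee is at most
\[
\sum_{j\ge0}2^{-j}\big(2^j(s\wedge t)L\big)^{\alpha/2}=C\big((s\wedge t)L\big)^{\alpha/2},
\]
where $C$ denotes a constant depending only on $\alpha$.

If $s\wedge t\ge L/4$, then $h\ge L/8$ and the fee is at most $CL^{\alpha-1}h$. Otherwise the gamble ends on its shorter leg with probability at least $1/2$. That endpoint is interior to a child $J$, at a relative position $\theta$ with $d(\theta)=(s\wedge t)/|J|$. By \eqref{eq:rho}, the fee at the node is at most
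\[
N(I)=C\Big(|I|^{\alpha-1}H_u(I)+\sum_{J=I_\pm}|J|^\alpha\,\sigma_J[d^{\alpha/2}]\Big).
\]
By \eqref{eq:feecount}, $\int N\,d\lambda\le C\langle(A\wedge B)^\alpha\rangle$. The fee at the leaves is at most $C\delta^\alpha$. Steps 3 and 4 now apply, with $(A\wedge B)^\alpha$ in place of $\psi_p$.
\end{IEEEproof}

\subsection{The Price of Fairness}

Let $W_\alpha(\mu,\nu)=\inf\E|Y-X|^\alpha$ over all couplings of $X\sim\mu$ and $Y\sim\nu$, fair or not.

\begin{corollary}\label{cor:transport}
Let $\mu\succeq\nu$.
\begin{enumerate}
\item If $0<\alpha<1$, then $W_\alpha\le V^{(\alpha)}\le C_\alpha W_\alpha$. In particular, the infimum of $\E|Y-X|^\alpha$ over martingale couplings is at most $C_\alpha W_\alpha$.
\item If $\nu$ is supported in an interval of length $\Delta$, then $W_1\le V^{(1)}\le CW_1\ln(e^2\Delta/W_1)$ with a universal $C$. The order of the logarithm cannot be improved.
\end{enumerate}
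\end{corollary}

\begin{IEEEproof}
For $\alpha\le1$ we have $|X_\infty-X_0|^\alpha\le\sum_ns_n^\alpha$, and $(X_0,X_\infty)$ is a martingale coupling. It remains to bound $K_\alpha$ from above.

For any coupling, $u(z)=\E[(Y-z)_+-(X-z)_+]$. The function inside the expectation is $1$-Lipschitz, has oscillation $|Y-X|$, and is convex on intervals that miss $X$. Its excess on $I$ is at most $\min\{|I|,|Y-X|\}\,\mathbf 1_{X\in I}$. By \eqref{eq:sub},
\[
\int H_u([a,a+L])\,da\le L\;\E\min\{L,|Y-X|\}.
\]
For $\alpha<1$, integrating against $L^{\alpha-3}\,dL$ gives $K_\alpha\le W_\alpha/(\alpha(1-\alpha))$.

For $\alpha=1$, use this estimate when $L\le\Delta$. When $L>\Delta$, use $\int H_u\,da\le\int u\le\Delta W_1$. Jensen's inequality then gives
\begin{equation}\label{eq:log}
K_1\le W_1\ln(e^2\Delta/W_1).
\end{equation}
Finally, the gamble from a small $x$ to $0$ or $1$ has $W_1=2x(1-x)$. Its least volume is of order $x\ln(1/x)$, by \eqref{eq:tent}.
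\end{IEEEproof}

The statement about martingale couplings is the counterpart, for concave costs, of the inequality of Jourdain and Margheriti \cite{jm} at $\alpha=1$.

\subsection{Air Gambles}

For Example \ref{ex:uniform} at even money, \cite{cckz} gives a strategy of volume $1$ without private randomness and a strategy of volume $1/2$ with it. The second is optimal, since $W_1=1/2$. When every bet must have unit size, private randomness even enlarges the set of reachable targets \cite{co}. When stakes can be arbitrarily small, however, it can be dispensed with at arbitrarily small cost.

\begin{theorem}\label{thm:air}
In any casino with a longest table, and for any $\mu\succeq\nu$, the infimum $V(\mu,\nu)$ is unchanged if tables and stakes may depend only on the initial wealth and the past outcomes.
\end{theorem}

\begin{IEEEproof}
Call such a strategy \emph{physical}, and assume $V(\mu,\nu)<\infty$. We claim that for every $\epsilon>0$, some physical strategy with almost surely finitely many bets and volume at most $V(\mu,\nu)+\epsilon$ reaches a distribution $\mu'\succeq\nu$ with $V(\mu',\nu)\le\epsilon$.

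This suffices. Applying the claim repeatedly with $\epsilon2^{-j}$, $j\ge1$, gives a physical strategy of volume at most $V(\mu,\nu)+2\epsilon$. It converges in $L^1$, and its limit has distribution $\nu$ because $W_1\le2V$.

To prove the claim, take a strategy of volume at most $V(\mu,\nu)+\epsilon/2$. Halt it after $n$ bets, or earlier if the next bet could take the wealth farther than $n$ from $X_0$. Let $\mu_n$ be the distribution at the halt. The rest of the strategy takes $\mu_n$ to $\nu$, with the history regenerated privately, and its volume tends to $0$. By \eqref{eq:any} and Theorem \ref{thm:fee}, $V\asymp K_1$ in our casino. Hence $K_1(\mu_n,\nu)\to0$.

Fix $n$ and $\eta\in(0,1)$. Given $X_0=x$, let $\rho$ and $v$ be the final distribution and the volume of the halted strategy. Call a \emph{plan} a finite tree of bets, with rational stakes and with tables from a fixed countable dense subset of the casino. There are countably many plans. We show that some plan, started at $x$, has volume at most $v+\epsilon/2$ and a final distribution $\rho'$ with
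\begin{equation}\label{eq:plan}
\rho'\succeq\rho,\qquad W_1(\rho',\rho)\le\eta .
\end{equation}

If $\rho=\delta_x$, take the empty plan. Otherwise the support of $\rho$ has convex hull $[a,b]$ with $a<x<b$. Multiply all stakes by $1-\kappa$, where $\kappa=\eta/(2n)$. The new final distribution $\rho^\kappa$ has $W_1(\rho^\kappa,\rho)\le\eta/2$. By convexity,
\begin{equation}\label{eq:room}
C_\rho-C_{\rho^\kappa}\ge\kappa\,(C_\rho-C_{\delta_x})>0\quad\text{on }(a,b).
\end{equation}
Choose a compact interval $J\subset(a,b)$ whose interior contains the support of $\rho^\kappa$.

Conditioning on the private variable writes the scaled strategy as a mixture of trees of depth at most $n$. Approximate this by a finite mixture of the same trees, using the law of large numbers, and perturb each tree to a plan. Then select among these plans by the outcomes of a run of preliminary bets. A long run gives the selection probabilities to any desired accuracy, and its stakes can be as small as we please.

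We obtain a sequence of plans whose volumes tend to $(1-\kappa)v$, and whose final distributions $\rho'$ are supported in $J$ and converge weakly to $\rho^\kappa$. The functions $C_{\rho'}$ converge uniformly to $C_{\rho^\kappa}$, and they equal $C_{\delta_x}$ outside $J$. By \eqref{eq:room}, they eventually lie below $C_\rho$. This gives \eqref{eq:plan}.

For each $x$, use the first plan in a fixed list that meets the requirements. This choice is measurable. It defines a physical strategy of volume at most $V(\mu,\nu)+\epsilon$, ending at some $\mu'\succeq\mu_n$. The gap curve from $\mu'$ to $\mu_n$ is the average over $x$ of the gap curves from $\rho'$ to $\rho$. By \eqref{eq:sub} and \eqref{eq:log},
\[
K_1(\mu',\nu)\le\eta\ln(2e^2n/\eta)+K_1(\mu_n,\nu).
\]
Choose $n$ large and then $\eta$ small. Since $V\asymp K_1$, this makes $V(\mu',\nu)\le\epsilon$.
\end{IEEEproof}

\end{document}
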